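# A Short Existence Proof for Generalized Vector Quasi-Variational-Like Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of Ding's existence theorem for the Generalized Vector Quasi-Variational-Like Inequality Problem (GVQVLIP). The theorem concerns a monotone, compact-valued operator that is upper hemicontinuous along segments and an upper hemicontinuous constraint map with compact convex values. The underlying space is separated by its dual, and a scalarization of the problem satisfies an openness condition and a coercivity condition. The proof applies the finite-dimensional KKM theorem once, to an explicit covering, and otherwise quotes only the separation theorem for convex sets. Ding's paracompactness assumption is not needed. His two companion theorems follow from the same argument.

**Keywords**—Generalized vector quasi-variational-like inequality, $C_+$-$\eta$-monotone mapping, KKM theorem, Topological vector space.

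## 1. INTRODUCTION

Vector variational inequalities go back to Giannessi [1]. Konnov and Yao [2] treated set-valued operators, and Chen and Li [3] allowed the constraint set to depend on the unknown. In 1999, Ding [4] formulated the (GVQVLIP), which includes these problems, and proved three existence theorems on paracompact convex sets, the main one being [4, Theorem 3.1]. Later results without monotonicity, under other hypotheses, include those of Peng and Yang [5].

The proof in [4] leaves its main step to a scalar quasi-variational inequality on paracompact sets [6], and obtains strong solutions from Kneser's minimax theorem. The standard proof of such scalar results glues the given function to a family of separating functionals by a partition of unity, and then applies a minimax inequality of Ky Fan type [7,8]. Related results have been obtained by continuous selections [9], by majorized correspondences [10,11], and by approximating the constraint map [12].

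In this paper, we replace that step by a single covering, formula (3) below, to which the classical KKM theorem applies directly. No partition of unity, selection, approximating net or minimax theorem is used, and no result of [4] or [6] is assumed. We obtain all three theorems of [4] under their original hypotheses, less paracompactness.

Several ideas are borrowed. The scalarization is Ding's [4], and the segment argument is Minty's [13]. The coercivity condition, and the reduction to the convex hull of a compact convex set and finitely many points, follow Ding and Tan [14]. Enlarging sets by a neighborhood of zero is familiar from [12] and from Park's KKM proofs of almost fixed point theorems [15]. Park and Bae [16] earlier removed paracompactness from a related theorem of Bellenger. The closest statement to our Lemma 3.1, apart from [6], is [17, Theorem 2.2], traced there to Lassonde; it treats compact sets in locally convex spaces and upper semicontinuous constraints. Our contribution is the short proof of that lemma in the generality needed here.

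## 2. PRELIMINARIES

Throughout, $E$ and $F$ are real Hausdorff topological vector spaces with duals $E^*$ and $F^*$, and $X$ is a nonempty convex subset of $E$. We write $2^Y$ for the collection of nonempty subsets of $Y$. For a set-valued mapping $S$, put $S^{-1}(y)=\{x:y\in S(x)\}$ and $S(W)=\bigcup_{x\in W}S(x)$. A subset of $X$ is *compactly open* if it meets each compact $L\subset X$ in a relatively open subset of $L$.

The value of a continuous linear operator $u\in L(E,F)$ at $e\in E$ is written $\langle u,e\rangle$. On $L(E,F)$, the $\sigma$-topology is that of pointwise convergence, and the finer $\delta$-topology is that of uniform convergence on bounded sets. The terms "$\sigma$-compact" and "$\delta$-compact" mean compact in these topologies.

The data of the problem are mappings $T:X\to2^{L(E,F)}$, $G:X\to2^X$, $\eta:X\times X\to E$ and $C:X\to2^F$, where each $C(x)$ is a closed pointed convex cone with nonempty interior. A *solution* of the (GVQVLIP) is a point $\hat x\in G(\hat x)$ such that

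$$\forall y\in G(\hat x),\quad\exists\hat u\in T(\hat x):\quad\langle\hat u,\eta(y,\hat x)\rangle\notin-\operatorname{int}C(\hat x).\tag{1}$$

The solution is *strong* if one $\hat u$ serves for all $y\in G(\hat x)$. We put

$$C_+=\operatorname{co}\bigcup_{x\in X}C(x),\qquad C_+^*=\{f\in F^*:f\ge0\text{ on }C_+\}.$$

**DEFINITION 2.1.** $G$ is *upper hemicontinuous* if $x\mapsto\sup p(G(x))$ is upper semicontinuous for every $p\in E^*$.

**DEFINITION 2.2.** $T$ is *upper hemicontinuous along segments* if, for all $e\in E$ and $f\in F^*\setminus\{0\}$, the function $z\mapsto\sup_{v\in T(z)}f(\langle v,e\rangle)$ is upper semicontinuous on every line segment in $X$. It is *lower hemicontinuous along segments* if $z\mapsto\inf_{v\in T(z)}f(\langle v,e\rangle)$ has this property instead.

**DEFINITION 2.3.** $T$ is *$C_+$-$\eta$-monotone* if $\langle v-u,\eta(y,x)\rangle\in C_+$ for all $x,y\in X$, $u\in T(x)$ and $v\in T(y)$. It is *weakly $C_+$-$\eta$-monotone* if, for all $x,y\in X$ and $u\in T(x)$, this holds for some $v\in T(y)$.

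We quote two classical results.

**LEMMA 2.1.** (KKM theorem [18].) *Let $A_1,\dots,A_n$ be closed subsets of the standard simplex $\Delta\subset\mathbb R^n$. Suppose that, for each nonempty $I\subset\{1,\dots,n\}$, the face $\{\lambda\in\Delta:\lambda_j=0\text{ for }j\notin I\}$ lies in $\bigcup_{i\in I}A_i$. Then $\bigcap_{i=1}^nA_i\neq\emptyset$.*

**LEMMA 2.2.** (See [19, Theorem 3.4].) *Let $A$ and $B$ be disjoint nonempty convex sets in a locally convex space, with $A$ compact and $B$ closed. Then $\sup p(A)<\inf p(B)$ for some continuous linear functional $p$.*

If $E^*$ separates the points of $E$, the weak topology of $E$ is Hausdorff and locally convex. Lemma 2.2, applied in that topology, strictly separates any nonempty compact convex subset of $E$ from any point outside it.

## 3. EXISTENCE OF SOLUTIONS

The topological part of the argument is the following lemma.

**LEMMA 3.1.** *Let $E^*$ separate the points of $E$, and let $G:X\to2^X$ be upper hemicontinuous with compact convex values. For each $x\in X$, let $P(x)$ be a possibly empty subset of $X$. Assume that*

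*(a) $x\notin\operatorname{co}P(x)$ for each $x\in X$;*

*(b) $P^{-1}(y)$ is compactly open for each $y\in X$;*

*(c) $M=\{x\in X:G(x)\cap P(x)=\emptyset\}$ is closed in $X$;*

*(d) there are a nonempty compact convex set $X_0\subset X$ and a compact set $K\subset X$ such that $G(x)\cap P(x)$ meets $\operatorname{co}(X_0\cup\{x\})$ for each $x\in X\setminus K$.*

*Then $G$ has a fixed point in $M$.*

**PROOF.** By (c) and (d), $M$ is a closed subset of $K$, so it is compact. Suppose that it contains no fixed point of $G$. By Lemma 2.2, $M$ is then covered by the sets

$$W=\{x\in X:\sup p(G(x))<c<p(x)\},\qquad p\in E^*,\ c\in\mathbb R,$$

which are open in $X$. Since $p>c$ on $W$ and $p<c$ on $G(W)$, each of them satisfies

$$W\cap\operatorname{co}G(W)=\emptyset.\tag{2}$$

There is a symmetric open neighborhood $V$ of $0$ such that, for each $m\in M$, the set $X\cap(m+V+V)$ lies in a single $W$. Indeed, for each $a\in M$ take a symmetric open neighborhood $V_a$ of $0$ with $X\cap(a+V_a+V_a+V_a)$ inside some $W$. Cover $M$ by finitely many sets $a+V_a$, and intersect the corresponding $V_a$. (If $M$ is empty, take $V=E$.)

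For $y\in X$, define

$$O(y)=X\cap\bigl(G^{-1}(y)+V\bigr)\cap\bigl(P^{-1}(y)\cup(M+V)\bigr).\tag{3}$$

These sets are compactly open by (b). We have $x\in O(y)$ if $y\in G(x)\cap P(x)$, and also if $x\in M$ and $y\in G(x)$. Hence they cover $X$.

Choose a finite set $N\subset X$ with $K\subset\bigcup_{y\in N}O(y)$. The set $Z=\operatorname{co}(X_0\cup N)$ is compact, being a continuous image of the product of $X_0$ and a simplex. By (d), each point of $Z\setminus K$ also lies in some $O(y)$ with $y\in Z$. Thus $Z\subset O(y_1)\cup\dots\cup O(y_n)$ for some $y_1,\dots,y_n\in Z$.

It follows that the closed sets $A_i=\{\lambda\in\Delta:\sum_j\lambda_jy_j\notin O(y_i)\}$ have no common point. By Lemma 2.1, there are a nonempty index set $I$ and a point $x$ such that

$$x\in\operatorname{co}\{y_i:i\in I\}\qquad\text{and}\qquad x\in O(y_i)\quad\text{for all }i\in I.$$

By (a), some $y_i$ with $i\in I$ is outside $P(x)$, so (3) gives $x\in m+V$ for some $m\in M$. Again by (3), for each $i\in I$ there is $a_i\in X\cap(x+V)$ with $y_i\in G(a_i)$. The point $x$ and all the $a_i$ belong to $X\cap(m+V+V)$, hence to a single $W$. Then $x\in W\cap\operatorname{co}G(W)$, contrary to (2). ∎

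We can now prove the main theorem.

**THEOREM 3.1.** *Let $E^*$ separate the points of $E$, let $X\subset E$ be nonempty and convex, and let each $C(x)$ be a closed pointed convex cone in $F$ with nonempty interior. Let $G:X\to2^X$ be upper hemicontinuous with compact convex values. Let $\eta:X\times X\to E$ be affine in its first argument and continuous in its second, with $\eta(x,x)=0$ for all $x\in X$. Let $T:X\to2^{L(E,F)}$ be $C_+$-$\eta$-monotone and upper hemicontinuous along segments, with $\sigma$-compact values. Assume that, for some $f\in C_+^*\setminus\{0\}$, the function*

$$\psi(x,y)=\sup_{v\in T(y)}f(-\langle v,\eta(y,x)\rangle)$$

*satisfies the following conditions:*

1. *$\{x\in X:\sup_{y\in G(x)}\psi(x,y)>0\}$ is open in $X$;*
2. *there are a nonempty compact convex set $X_0\subset X$ and a nonempty compact set $K\subset X$ such that each $x\in X\setminus K$ admits $y\in G(x)\cap\operatorname{co}(X_0\cup\{x\})$ with $\psi(x,y)>0$.*

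*Then the (GVQVLIP) has a solution $\hat x$, which is strong if $T(\hat x)$ is convex.*

**PROOF.** Put $\varphi(u,y,x)=f(\langle u,\eta(y,x)\rangle)$. This function is linear and $\sigma$-continuous in $u$, affine in $y$ and continuous in $x$, and it vanishes when $y=x$.

*Step 1. The point $\hat x$.* Let

$$P(x)=\{y\in X:\psi(x,y)>0\}=\{y\in X:\varphi(v,y,x)<0\text{ for some }v\in T(y)\}.$$

Conditions 1 and 2 give (c) and (d) of Lemma 3.1. Each $P^{-1}(y)$ is a union of open sets, which gives (b). For (a), fix $u\in T(x)$. Monotonicity yields $\varphi(u,y,x)\le\varphi(v,y,x)$ for $v\in T(y)$. Hence $P(x)$ lies in the convex set $\{y\in X:\varphi(u,y,x)<0\}$, which omits $x$. The lemma provides $\hat x\in G(\hat x)$ with $G(\hat x)\cap P(\hat x)=\emptyset$.

*Step 2. It is a solution.* Let $y\in G(\hat x)$ and $0<t\le1$. The point $z_t=\hat x+t(y-\hat x)$ lies in $G(\hat x)$, hence outside $P(\hat x)$. Since $\varphi(v,z_t,\hat x)=t\varphi(v,y,\hat x)$, we get

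$$\inf_{v\in T(z_t)}\varphi(v,y,\hat x)\ge0.\tag{4}$$

In particular, the supremum over $T(z_t)$ is nonnegative. Letting $t\to0$ and using upper hemicontinuity along segments, we obtain

$$\max_{u\in T(\hat x)}\varphi(u,y,\hat x)\ge0\qquad\text{for all }y\in G(\hat x),\tag{5}$$

where the maximum is attained by compactness. Moreover,

$$f(w)<0\qquad\text{for all }w\in-\operatorname{int}C(\hat x).\tag{6}$$

To see this, choose $w_0$ with $f(w_0)>0$. For small $\varepsilon>0$ we have $-w-\varepsilon w_0\in C(\hat x)$, so $f(w)\le-\varepsilon f(w_0)$. Now (5) and (6) give (1).

*Step 3. It is strong if $T(\hat x)$ is convex.* By (6), it suffices to find $\hat u\in T(\hat x)$ with $\varphi(\hat u,y,\hat x)\ge0$ for all $y\in G(\hat x)$. Suppose there is none. By compactness of $T(\hat x)$, there are $y_1,\dots,y_k\in G(\hat x)$ such that the compact convex set

$$S=\{(\varphi(u,y_1,\hat x),\dots,\varphi(u,y_k,\hat x)):u\in T(\hat x)\}$$

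misses $[0,\infty)^k$. Lemma 2.2 gives $\lambda\in\mathbb R^k$ with $\max_{s\in S}\lambda\cdot s<\inf_{r\in[0,\infty)^k}\lambda\cdot r$. This forces $\lambda\ge0$ and $\lambda\neq0$, and the infimum is $0$. Scale $\lambda$ so that $\sum_j\lambda_j=1$. Then $y=\sum_j\lambda_jy_j\in G(\hat x)$ satisfies $\varphi(u,y,\hat x)<0$ for every $u\in T(\hat x)$, contrary to (5). ∎

**REMARK 3.1.** Theorem 3.1 is [4, Theorem 3.1] without the assumption that $X$ is paracompact. (We read $f$ there as an element of the dual cone $C_+^*$, as its proof requires.) A tool of the strength of Lemma 2.1 cannot be avoided: with $T\equiv\{0\}$ and $X=X_0=K$ compact, the theorem contains Kakutani's fixed point theorem.

**THEOREM 3.2.** *Let $E,F,X,C,G$ and $\eta$ be as in Theorem 3.1. Let $T:X\to2^{L(E,F)}$ be weakly $C_+$-$\eta$-monotone and upper hemicontinuous along segments, with $\delta$-compact values. Assume that, for some $f\in C_+^*\setminus\{0\}$, Conditions 1 and 2 hold for*

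$$\psi(x,y)=\inf_{v\in T(y)}f(-\langle v,\eta(y,x)\rangle).$$

*Then the (GVQVLIP) has a solution $\hat x$, which is strong if $T(\hat x)$ is convex.*

**PROOF.** Keep $\varphi$ as above, and let

$$P(x)=\{y\in X:\psi(x,y)>0\}=\Bigl\{y\in X:\sup_{v\in T(y)}\varphi(v,y,x)<0\Bigr\}.$$

Conditions 1 and 2 again give (c) and (d). If $u\in T(x)$ and $y\in P(x)$, weak monotonicity provides $v\in T(y)$ with $\varphi(u,y,x)\le\varphi(v,y,x)<0$. So (a) follows as before.

For (b), fix $y\in X$ and a nonempty compact set $L\subset X$. The set $\eta(y,L)$ is compact, hence bounded, so the seminorm $v\mapsto\max_{x\in L}|\varphi(v,y,x)|$ is $\delta$-continuous. For each $\varepsilon>0$, the $\delta$-compact set $T(y)$ therefore contains a finite $\varepsilon$-net for this seminorm. Thus $x\mapsto\sup_{v\in T(y)}\varphi(v,y,x)$ is a uniform limit on $L$ of maxima of finitely many continuous functions. It is therefore continuous on $L$, which proves (b).

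Lemma 3.1 gives $\hat x\in G(\hat x)$ with $G(\hat x)\cap P(\hat x)=\emptyset$. Now (4) holds with the supremum in place of the infimum, which is all that was used to derive (5). Since $\delta$-compact sets are $\sigma$-compact, the rest of Steps 2 and 3 applies unchanged. ∎

**REMARK 3.2.** Theorem 3.2 is [4, Theorem 3.2] without paracompactness. The original proof uses joint continuity of the evaluation map on $(L(E,F),\delta)\times E$ [4, Lemma 2.2]. That property fails when $F=\mathbb R$ and $E$ is locally convex but not normable, since it would place a neighborhood of $0$ in the bipolar of a bounded set. Working on compact sets $L$ avoids it.

**THEOREM 3.3.** *Let $E,F,X,C,G$ and $\eta$ be as in Theorem 3.1. Let $T:X\to2^{L(E,F)}$ be $C_+$-$\eta$-monotone and lower hemicontinuous along segments. Assume that, for some $f\in C_+^*\setminus\{0\}$, Conditions 1 and 2 hold for the function $\psi$ of Theorem 3.1. Then there is $\hat x\in G(\hat x)$ such that*

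$$\langle u,\eta(y,\hat x)\rangle\notin-\operatorname{int}C(\hat x)\qquad\text{for all }y\in G(\hat x)\text{ and }u\in T(\hat x).$$

**PROOF.** Step 1 and the derivation of (4) use neither continuity of $T$ nor compactness of its values. Letting $t\to0$ in (4), lower hemicontinuity along segments gives $\inf_{u\in T(\hat x)}\varphi(u,y,\hat x)\ge0$ for all $y\in G(\hat x)$. The conclusion follows from (6). ∎

**REMARK 3.3.** If $T$ is lower semicontinuous from segments to the $\sigma$-topology, it is lower hemicontinuous along segments, because the sets $\{v:f(\langle v,e\rangle)<r\}$ are $\sigma$-open. Hence Theorem 3.3 contains [4, Theorem 3.3], read with the sign convention of (1), again without paracompactness.
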